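# On the Kullback–Leibler cost of flattening a Gaussian predictive density when the quadratic risk is hard to estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in the $n$-dimensional orthogonal Gaussian model with known variances. The predictive density is normal, it is centred at a given location estimator, and its covariance is a data-dependent multiple of the identity. Mukherjee and Johnstone showed that the best Kullback–Leibler risk of such densities can be attained within $O(1)$. They assume that the quadratic loss has mean and variance $O(n)$, and that the quadratic risk can be estimated within $O(\sqrt n)$. We show that the last assumption cannot be removed if the conclusion is to hold uniformly in the parameter.

For a fixed coordinatewise rule $x+\gamma(x)$ with $\gamma$ bounded, the minimax regret is bounded if and only if $\gamma$ has a uniformly locally square-integrable weak derivative. For hard thresholding at a fixed level, the regret is asymptotic to a constant times $\sqrt{\log n}$, and we determine the constant. Without the coordinatewise structure the cost can be polynomial. We construct a smooth estimator that dominates the observation, has loss variance $O(n)$ at every parameter, and has regret at least of order $n^{1/16}/\log^2 n$. The two moment conditions on the loss always give regret $O(n^{1/3})$.

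*Keywords:* predictive density, flattening, loss estimation, hard thresholding, minimax lower bound, spiked Wigner model.

## 1. Introduction and main result

### 1.1. Background

We observe $X$ and wish to predict an independent future vector $Y$ with the same unknown mean $\theta\in\mathbb R^n$.

**Orthogonal Gaussian predictive model**
$$X=\theta+Z,\qquad Z\sim N(0,I_n),\qquad Y\sim N(\theta,rI_n).$$

The variance ratio $r>0$ is known. The risk $\rho(\theta,\hat p)$ of a predictive density $\hat p(\cdot\mid X)$ is the expectation of the Kullback–Leibler divergence $\mathrm{KL}(N(\theta,rI_n)\,\|\,\hat p)$.

A location estimator $\hat\theta$ gives the plug-in density $N(\hat\theta,rI_n)$, which is usually too concentrated. One can flatten it to
$$g[\hat\theta,\hat c]=N\big(\hat\theta(X),\ r\,\hat c(X)I_n\big).$$
Densities of this form appear in Fourdrinier et al. (2011) and Xu and Zhou (2011). Mukherjee and Johnstone (2012, Theorem 1.1) give a general way of choosing $\hat c$. Write $L=|\hat\theta-\theta|^2$ and $q(\theta)=\mathbb E_\theta L$. Their conditions are the following.

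- **P1.** $q(\theta)=O(n)$.
- **P2.** $\operatorname{Var}_\theta L=O(n)$.
- **P3.** Some statistic $U$ estimates $q(\theta)$ with bias $O(\sqrt n)$ and variance $O(n)$. There is also a variance condition on $(1+U/(nr))^{-1}$.

Under these conditions the scale $\hat c=1+U/(nr)$ is optimal up to an additive $O(1)$. For the James–Stein estimator they give a bound that is uniform in $\theta$.

Conditions P1 and P2 describe the estimator, whereas P3 assumes that a second estimation problem can be solved. Mukherjee and Johnstone regard P3 as essential to their method, but their discussion of how the conditions fail concerns P1 and P2. We ask how much of their theorem survives under P1 and P2 alone.

#### Our contributions

We prove that the $O(1)$ remainder does not survive, however the scale is chosen. It fails for hard thresholding, and we compute the exact asymptotic cost. Among fixed coordinatewise rules at bounded distance from the identity, we identify those for which it holds. For general estimators satisfying P1 and P2, we show that the worst cost is polynomial in $n$.

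The closest earlier work concerns estimation of risk and loss. Stein (1981) gives an unbiased risk estimate for weakly differentiable rules, and Johnstone (1988) studies it as an estimate of loss. The formula of Bellec and Zhang (2021) for its mean squared error gives $O(n)$ for uniformly Lipschitz rules satisfying P1. For discontinuous rules, Tibshirani (2015) and Mikkelsen and Hansen (2018) compute the terms missing from Stein's formula. Deledalle, Peyré and Fadili (2013) give a consistent risk estimate for hard thresholding. These papers do not give minimax lower bounds. Cai and Guo (2018) give such bounds in a different problem, sparse regression with random design.

A jump makes the risk depend on the value of a normal mixture density at a point. The order $\sqrt{\log n}$ is therefore suggested by the minimax rate $\sqrt{\log n}/n$ for such densities under integrated squared error (Kim, 2014). Our Fourier kernels are borrowed from that literature; see Zhang (1997) and, for discontinuous compound decisions, Chen et al. (2025). Our general upper bound uses the added-noise device of Breiman (1992) and Ye (1998), with the independence argument of Tian (2020) and Oliveira, Lei and Tibshirani (2021).

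The polynomial example uses the spiked Wigner model just below its detection threshold. The second-moment calculations for that model are standard (Perry et al., 2018; Banks et al., 2018). The main difficulty is to build from it an estimator whose loss concentrates at *every* parameter value.

### 1.2. Description of the main results

#### Notation and preliminaries

Put $\ell=1+L/(nr)$ and $\psi(x)=x-1-\log x$. The Kullback–Leibler loss of $g[\hat\theta,\hat c]$ equals
$$\frac n2\log \ell+\frac n2\,\psi(\ell/\hat c). \tag{1}$$
The optimal risk at $\theta$, as defined by Mukherjee and Johnstone, is therefore
$$\rho_0(\theta,\hat\theta):=\inf_{\hat c}\rho(\theta,g[\hat\theta,\hat c])=\frac n2\,\mathbb E_\theta\log\ell .$$
We read both the conditions and the conclusion uniformly in $\theta$. The *regret* of $\hat\theta$ is
$$\mathcal R_n(\hat\theta)=\inf_{\hat c}\ \sup_{\theta\in\mathbb R^n}\big\{\rho(\theta,g[\hat\theta,\hat c])-\rho_0(\theta,\hat\theta)\big\},$$
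where $\hat c$ ranges over all positive statistics.

For $B\ge1$, let $\mathcal C_n(B)$ be the class of measurable estimators satisfying
$$q(\theta)\le Bn\quad\text{and}\quad\operatorname{Var}_\theta L\le Bn\qquad\text{for all }\theta\in\mathbb R^n .$$
On this class $\rho_0$ differs from the ideally flattened risk $\frac n2\log(1+q(\theta)/(nr))$ by at most $B/(4r^2)$. This follows from Lemma 2.1 below with the constant $U=q(\theta)$. Our asymptotic results thus hold for either benchmark.

For a bounded measurable $\gamma:\mathbb R\to\mathbb R$, let $\hat\theta^\gamma$ have coordinates $X_i+\gamma(X_i)$. Its loss is a sum of independent terms. If $|\gamma|\le M$, then $\hat\theta^\gamma\in\mathcal C_n(B)$ with $B=8(3+M^4)$.

Let $\phi$ be the standard normal density. For a probability measure $G$ on $\mathbb R$, write
$$R(\mu)=\mathbb E\{Z_1+\gamma(\mu+Z_1)\}^2,\qquad R(G)=\int R\,dG,\qquad f_G=\phi*G .$$
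The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$.

#### Results

The first theorem gives the exact cost of a discontinuity.

**Theorem 1.1.** *Fix $r>0$ and a function $\gamma$ that is almost everywhere equal to*
$$\gamma_0(x)+\sum_{j=1}^J\Delta_j\mathbb 1\{x>x_j\}.$$
*Here $\gamma_0$ is bounded and Lipschitz, $1\le J<\infty$, the $x_j$ are distinct, and the $\Delta_j$ are nonzero. Put $A(G)=\sum_j\Delta_j^2f_G(x_j)$. Then, as $n\to\infty$,*
$$\mathcal R_n(\hat\theta^\gamma)\sim\frac{\sqrt{\log n}}{\pi}\ \sup_G\frac{A(G)}{\{r+R(G)\}^2},$$
*where the supremum is over all probability measures on $\mathbb R$.*

Hard thresholding at a fixed level $\lambda>0$ is the case $\gamma(x)=-x\mathbb 1\{|x|\le\lambda\}$, with $A(G)=\lambda^2\{f_G(\lambda)+f_G(-\lambda)\}$. The choice $\lambda=\sqrt2$ is all-subsets selection by Mallows' $C_p$.

**Theorem 1.2.** *Fix $r>0$.*

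*(a) Let $\gamma$ be a fixed bounded measurable function. Suppose that it agrees almost everywhere with a locally absolutely continuous function satisfying*
$$\sup_{\mu\in\mathbb R}\int_\mu^{\mu+1}\gamma'(x)^2\,dx<\infty. \tag{2}$$
*Then $\sup_n\mathcal R_n(\hat\theta^\gamma)<\infty$. In every other case $\mathcal R_n(\hat\theta^\gamma)\to\infty$.*

*(b) For all large $n$, with constants depending only on $r$,*
$$c\log n\le\sup_{|\gamma|\le1}\mathcal R_n(\hat\theta^\gamma)\le C\log n .$$

Thus, for these fixed rules, a bounded remainder is possible only when Stein's unbiased estimate already provides it. Our main example shows that interactions between coordinates can cost much more.

**Theorem 1.3.** *(a) There are absolute constants $B_0$, $c$ and $n_0$ with the following property. For each $n\ge n_0$ there is an infinitely differentiable estimator $\hat\theta\in\mathcal C_n(B_0)$ with $q(\theta)<n$ for all $\theta$, such that for every $r>0$*
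$$\mathcal R_n(\hat\theta)\ge\frac{c}{(1+r)^2}\,\frac{n^{1/16}}{\log^2n}.$$

*(b) For all $n\ge1$, $r>0$, $B\ge 1$ and $\hat\theta\in\mathcal C_n(B)$,*
$$\mathcal R_n(\hat\theta)\le65\,B\,r^{-2}\,n^{1/3}.$$

The exponents in (a) and (b) do not match, and we do not determine the correct one.

These lower bounds concern a single spherical normal density with the given centre. Mixing over the scale reduces the cost to a logarithm.

**Proposition 1.4.** *Fix $r>0$. For a rule as in Theorem 1.1, some mixture of the densities $g[\hat\theta^\gamma,c]$ over $c$ has risk at most $\rho_0+\frac14\log\log n+O(1)$, uniformly in $\theta$. For $\hat\theta\in\mathcal C_n(B)$ with $B$ fixed, the same holds with the bound $\rho_0+\frac16\log n+O(1)$.*

### 1.3. Organization of the paper

Section 2 relates the regret to loss estimation and proves Theorems 1.1 and 1.2. Section 3 proves Theorem 1.3 and Proposition 1.4. The Appendix contains two calculations for the spiked Wigner model.

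## 2. Role of smoothness and optimal regret of coordinatewise rules

**Heuristic idea.** Gaussian noise damps an oscillation of frequency $\omega$ in the distribution of the means by the factor $e^{-\omega^2/2}$. Frequencies up to
$$\Omega=\sqrt{\log n}$$
can therefore perturb the marginal density by $n^{-1/2}$, which is the limit of detection. The risk responds to such a perturbation through the derivative of $\gamma$. So the regret should measure the energy of $\gamma'$ at frequencies below $\Omega$. For a jump, this energy is proportional to $\Omega$.

### 2.1. Regret and estimation of the loss

For $x,y>0$ we have $\psi(x/y)=\int_y^x (s-y)/(ys)\,ds$. Hence
$$\frac{(x-y)^2}{2\max(x,y)^2}\le\psi(x/y)\le\frac{(x-y)^2}{2\min(x,y)^2}. \tag{3}$$

**Lemma 2.1.** *For a statistic $U$, put $\hat c=1+U_+/(nr)$. Then*
$$\frac n2\psi(\ell/\hat c)\le\frac n4\,\frac{(L-U)^2}{\{nr+\min(L,U_+)\}^2}\le\frac{(L-U)^2}{4nr^2}.$$

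*Proof.* Apply (3) and use $|L-U_+|\le|L-U|$. ∎

In particular, if $\hat\theta\in\mathcal C_n(B)$, then every statistic $U$ satisfies
$$\sup_\theta\mathbb E_\theta\{U-q(\theta)\}^2\ge n\{2r^2\mathcal R_n(\hat\theta)-B\}.$$
Each of our lower bounds therefore also quantifies the failure of P3.

For lower bounds we use the van Trees inequality (Gill and Levit, 1995). Let $p_t$ be positive densities, continuously differentiable in $t$ on a compact interval, with Fisher information at most $I$. Let $w$ be a continuously differentiable probability density on that interval which vanishes at the endpoints. For a continuously differentiable function $Q$ and any statistic $\hat Q$,
$$\int\mathbb E_t\{\hat Q-Q(t)\}^2w(t)\,dt\ge\frac{(\int Q'w)^2}{I+\int w'^2/w}.$$
On an interval of length $\tau$, the squared-cosine density has $\int w'^2/w=4\pi^2/\tau^2$.

**Lemma 2.2.** *Let $\Pi_t$ be priors indexed by an interval of length $\tau$, and suppose that the marginal densities $p_t$ of $X$ are as above. Let $Q$ be continuously differentiable, with $|Q'|\ge b$ and range $[Q_-,Q_+]\subset[0,\infty)$. Put*
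$$\sigma^2=\sup_t\mathbb E_t\min\big\{(L-Q(t))^2,\ (Q_+-Q_-)^2\big\},$$
*where $\mathbb E_t$ averages over $\theta\sim\Pi_t$ and $X$. Then*
$$\mathcal R_n(\hat\theta)^{1/2}\ge\frac{\sqrt n}{2(nr+Q_+)}\left(\frac{b}{\sqrt{I+4\pi^2/\tau^2}}-\sigma\right).$$

*Proof.* Given $\hat c$, put $\hat L=nr(\hat c-1)$. Let $P$ be the projection onto $[Q_-,Q_+]$. The ratio $(nr+PL)/(nr+P\hat L)$ lies between $1$ and $(nr+L)/(nr+\hat L)=\ell/\hat c$. Since $\psi$ is monotone on each side of $1$, (3) gives
$$\frac n2\psi(\ell/\hat c)\ge\frac{n\,(PL-P\hat L)^2}{4(nr+Q_+)^2}.$$
Draw $t$ from the squared-cosine density. By van Trees, the $L^2$ norm of $P\hat L-Q(t)$ is at least $b/\sqrt{I+4\pi^2/\tau^2}$. The $L^2$ norm of $PL-Q(t)$ is at most $\sigma$. The triangle inequality completes the proof. ∎

### 2.2. Perturbing the distribution of the means

Write $\tilde h(\omega)=\int e^{-i\omega x}h(x)\,dx$ and $\|p\|_*=\int(|p|+|p''|)$. For a Schwartz function $h$, Fourier inversion gives
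$$|h(x)|\le\frac{\|\tilde h\|_*}{2\pi(1+x^2)}. \tag{4}$$

**Lemma 2.3.** *Let $|\gamma|\le M$, where $\gamma$ may depend on $n$, and put $B=8(3+M^4)$. Fix a probability measure $G$ that is bounded below by a positive multiple of the standard Cauchy law. Let $h_n$ be real functions with*
$$\tilde h_n\in C_c^\infty,\qquad \int h_n=0,\qquad \|e^{\omega^2/2}\tilde h_n\|_*=o(\sqrt n).$$
*Put $I_n=\int h_n^2/f_G$ and $b_n=\int\gamma^2h_n-2\int\gamma h_n'$. Then, for each fixed $\delta>0$,*
$$\mathcal R_n(\hat\theta^\gamma)^{1/2}\ge\frac{1-o(1)}{2\{r+R(G)\}}\,\frac{|b_n|}{\sqrt{I_n+\delta}}-\frac{\sqrt B}{2r}.$$

*Proof.* Define $\nu_n$ by $\tilde\nu_n=e^{\omega^2/2}\tilde h_n$. Then $\nu_n$ is real, $\int\nu_n=0$, and $\phi*\nu_n=h_n$. For $|t|\le\pi/\sqrt\delta$ put
$$G_t(d\mu)=G(d\mu)+t\,n^{-1/2}\nu_n(\mu)\,d\mu .$$
By (4), we have $(1-o(1))G\le G_t\le(1+o(1))G$ uniformly in $t$. So $G_t$ is a probability measure for large $n$.

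Take $\Pi_t=G_t^{\otimes n}$. The observations are then independent with density $f_G+tn^{-1/2}h_n$. Their total Fisher information is $(1+o(1))I_n$.

Since $R=1+\phi*\gamma^2+2\phi'*\gamma$, the mean loss is
$$Q(t):=\mathbb E_tL=nR(G_t)=nR(G)+\sqrt n\,t\,b_n .$$
Also $Q_+\le(1+o(1))nR(G)$. Under $\Pi_t$ the loss is a sum of $n$ independent terms with second moments at most $B$, so $\sigma^2\le Bn$. Apply Lemma 2.2. ∎

### 2.3. Proof of Theorem 1.1

**Lower bound.** Both $A(G)$ and $R(G)$ are integrals of bounded functions against $G$. By adding a small Cauchy component, we may restrict the supremum to the measures allowed in Lemma 2.3. Fix such a $G$ and write $f=f_G$. Then $f$ is continuous and $1/f(x)\le C(1+x^2)$.

Choose a kernel $K$ such that $\tilde K$ is even and smooth, takes values in $[0,1]$, and has compact support in $(-1,1)\setminus\{0\}$. Then $\int K=0$ and
$$\int K^2=\frac1{2\pi}\int\tilde K^2\le\frac1{2\pi}\int\tilde K=K(0).$$
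We can take $K(0)$ arbitrarily close to $1/\pi$. Set
$$h_n(x)=\sqrt\Omega\,\sum_j\Delta_jf(x_j)\,K\big(\Omega(x-x_j)\big).$$
For some $a<1$, its transform is supported in $[-a\Omega,a\Omega]$. Hence
$$\|e^{\omega^2/2}\tilde h_n\|_*\le C\Omega^3n^{a^2/2}=o(\sqrt n).$$

Since $K$ is a Schwartz function, dominated convergence gives $I_n\to A(G)\int K^2$. Also $\int|h_n|=O(\Omega^{-1/2})$. Integration by parts gives
$$b_n=\int(\gamma^2+2\gamma_0')h_n+2\sum_j\Delta_jh_n(x_j)=2\sqrt\Omega\,\{A(G)K(0)+o(1)\}.$$
Apply Lemma 2.3, let $n\to\infty$, and then let $\delta\downarrow0$. We obtain
$$\liminf_n\frac{\mathcal R_n(\hat\theta^\gamma)}{\Omega}\ge\frac{A(G)K(0)^2}{\{r+R(G)\}^2\int K^2}\ge\frac{A(G)K(0)}{\{r+R(G)\}^2}.$$
Now let $K(0)\uparrow1/\pi$ and take the supremum over $G$.

**Upper bound.** Let $D(x)=\sin(\Omega x)/(\pi x)$. Put $U=\sum_iw(X_i)$, where
$$w(x)=1+\gamma(x)^2+2\gamma_0'(x)+2\sum_j\Delta_jD(x-x_j).$$
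Integration by parts shows that
$$R(\mu)=\mathbb E_\mu\{1+\gamma(X_1)^2+2\gamma_0'(X_1)\}+2\sum_j\Delta_j\phi(x_j-\mu).$$
By Fourier inversion,
$$\big|\mathbb E_\mu D(X_1-x_j)-\phi(x_j-\mu)\big|\le\frac1{2\pi}\int_{|\omega|>\Omega}e^{-\omega^2/2}d\omega=O(n^{-1/2}).$$
Thus $\mathbb E_\theta U-q(\theta)=O(\sqrt n)$. This estimate and those that follow are uniform in the parameter.

The probability densities $\pi D^2/\Omega$ form an approximate identity, and $\phi$ is bounded and uniformly continuous. Therefore
$$\mathbb E_\mu D(X_1-x_j)^2=\frac\Omega\pi\{\phi(x_j-\mu)+o(1)\}.$$
If $j\ne l$, then at each $x$ one of $|D(x-x_j)|$ and $|D(x-x_l)|$ is bounded by a constant. So the cross terms in $\mathbb E_\mu w(X_1)^2$ are $O(\sqrt\Omega)$.

Let $G_\theta$ be the empirical distribution of the coordinates of $\theta$, so that $q(\theta)=nR(G_\theta)$. Summing the variances and using $\operatorname{Var}_\theta L=O(n)$ gives
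$$\mathbb E_\theta(L-U)^2\le\frac{4n\Omega}{\pi}\{A(G_\theta)+o(1)\}. \tag{5}$$

Since $|w|\le C\Omega$, independence gives $\mathbb E_\theta(L-U)^4\le Cn^2\Omega^4$. By Chebyshev's inequality, the event $\{\min(L,U)<q(\theta)-n^{3/4}\}$ has probability $O(\Omega/\sqrt n)$. By Lemma 2.1 and Cauchy–Schwarz, this event contributes $o(1)$ to the regret. On its complement, use the first bound of Lemma 2.1 together with (5). The regret at $\theta$ is then at most
$$\frac\Omega\pi\left\{\frac{A(G_\theta)}{(r+R(G_\theta))^2}+o(1)\right\}.\qquad∎$$

### 2.4. Proof of Theorem 1.2

**Part (a).** Suppose that (2) holds. Stein's statistic $U=\sum_i(1+\gamma^2+2\gamma')(X_i)$ is unbiased for $q(\theta)$ and has variance $O(n)$, uniformly in $\theta$. Lemma 2.1 gives bounded regret.

Conversely, suppose that $\liminf_n\mathcal R_n(\hat\theta^\gamma)<\infty$. Fix $\mu$ and let $G$ be the Cauchy law with centre $\mu$ and unit scale. Then $f_G(x)\ge c/\{1+(x-\mu)^2\}$ with an absolute constant $c$. Write
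$$\|h\|_\mu^2=\int h(x)^2\{1+(x-\mu)^2\}\,dx,$$
and note that $\int|h|\le\sqrt\pi\,\|h\|_\mu$.

Apply Lemma 2.3 to a fixed real $h$ with $\tilde h\in C_c^\infty$ and $\int h=0$. Use $R(G)\le B$ and let $\delta\downarrow0$. This gives
$$\Big|\int\gamma h'\Big|\le C\|h\|_\mu, \tag{6}$$
where $C$ depends on neither $h$ nor $\mu$.

By density, (6) holds for all real Schwartz functions with integral zero. Subtracting $(\int h)\phi(\cdot-\mu)$ extends it to all real Schwartz functions, with a larger $C$. By the Riesz representation theorem, the distributional derivative of $\gamma$ is a function satisfying
$$\int\frac{\gamma'(x)^2}{1+(x-\mu)^2}\,dx\le C^2\qquad\text{for every }\mu .$$
So $\gamma$ has a locally absolutely continuous version, and (2) holds.

**Part (b).** For the lower bound, let $G$ be the standard Cauchy law. Choose a real even $K_0$ with $\tilde K_0\in C_c^\infty(-1,1)$ and $\int K_0=1$. Take
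$$\gamma(x)=\sin(\Omega x/2),\qquad h_n(x)=K_0(x)\cos(\Omega x/2).$$
For large $n$ we have $\int h_n=0$ and $\|e^{\omega^2/2}\tilde h_n\|_*\le n^{1/8+o(1)}$. Also $I_n=O(1)$ and $b_n=\Omega/2+O(1)$. Lemma 2.3 gives regret at least $c\Omega^2$.

For the upper bound, choose a real even $K_1$ with $\tilde K_1\in C_c^\infty$ and $\tilde K_1=1$ on $[-2,2]$. Put $K_\Omega(x)=\Omega K_1(\Omega x)$ and
$$w=1+\gamma^2+2K_\Omega'*\gamma .$$
Then $|w|\le C\Omega$. The function $K_\Omega*\phi'-\phi'$ has transform $\{\tilde K_1(\omega/\Omega)-1\}i\omega e^{-\omega^2/2}$, which vanishes for $|\omega|\le2\Omega$. By (4), the function has $L^1$ norm $O(1/n)$.

Hence $U=\sum_iw(X_i)$ has bias $O(1)$ and variance $O(n\Omega^2)$, uniformly over $\theta$ and $|\gamma|\le1$. Apply Lemma 2.1. ∎

## 3. Worst-case regret over $\mathcal C_n(B)$

We use two standard inequalities for a standard Gaussian vector $Z$ in a Euclidean space. The first is the Poincaré inequality $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$.

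The second is Meyer's inequality for the divergence (Nualart, 2006, Proposition 1.5.8). If $u$ is a bounded smooth vector field with bounded derivative $Du$, then
$$\mathbb E\{\langle u(Z),Z\rangle-\operatorname{div}u(Z)\}^4\le C\,\mathbb E\big\{|u(Z)|^4+\|Du(Z)\|_{\rm HS}^4\big\}. \tag{7}$$
The constant does not depend on the dimension.

### 3.1. Upper bound: proof of Theorem 1.3(b)

We first show that P1 and P2 make the risk function vary slowly. Differentiation under the Gaussian integral gives
$$\nabla q=\mathbb E_\theta[(L-q)Z]+2\,\mathbb E_\theta(\theta-\hat\theta),$$
$$\Delta q=\mathbb E_\theta[(L-q)(|Z|^2-n)]+4\,\mathbb E_\theta\langle\theta-\hat\theta,Z\rangle+2n .$$
By Cauchy–Schwarz,
$$|\nabla q|\le3\sqrt{Bn},\qquad|\Delta q|\le8\sqrt B\,n. \tag{8}$$

Let $W\sim N(0,I_n)$ be independent of $Z$, and let $\alpha=n^{-1/3}$. Write $e(x)=\hat\theta(x)-x$, so that $\mathbb E_\theta|e(X)|^2\le4Bn$ for all $\theta$. Define
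$$\theta^*=\theta+\sqrt\alpha\,W,\qquad X^*=X+\sqrt\alpha\,W,\qquad L^*=|\hat\theta(X^*)-\theta^*|^2,$$
$$U^*=n+|e(X^*)|^2+2\alpha^{-1/2}\langle e(X^*),W\rangle .$$
Then
$$L^*-U^*=|Z|^2-n+2\langle e(X^*),Z-\alpha^{-1/2}W\rangle .$$
The vector $Z-\alpha^{-1/2}W$ is independent of $X^*$. Writing $\|\cdot\|_2$ for the $L^2$ norm, we get
$$\|L^*-U^*\|_2\le\sqrt{2n}+4\sqrt{2Bn/\alpha}.$$

Condition P2 at $\theta$ gives $\|L-q(\theta)\|_2\le\sqrt{Bn}$. Applied at $\theta^*$, conditionally on $W$, it gives $\|L^*-q(\theta^*)\|_2\le\sqrt{Bn}$.

We bound the variance of $q(\theta^*)$ by the Poincaré inequality, and its mean by the heat equation. With (8), this yields
$$\|q(\theta^*)-q(\theta)\|_2\le3\sqrt{\alpha Bn}+4\alpha\sqrt B\,n .$$

Adding the four bounds gives $\|L-U^*\|_2\le(9+5\sqrt2)\sqrt B\,n^{2/3}$. By Jensen's inequality, the statistic $U=\mathbb E(U^*\mid X)$ satisfies
$$\mathbb E_\theta(L-U)^2\le260\,B\,n^{4/3}. \tag{9}$$
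Lemma 2.1 completes the proof. ∎

### 3.2. Construction of the estimator in Theorem 1.3(a)

**Heuristic idea.** Arrange some of the coordinates as a symmetric matrix, and plant a rank-one signal at relative distance $1/k$ below the detection threshold. A change of order $1/(k\log k)$ in its strength cannot be reliably detected. Yet it changes the inner product of the signal with a normalized resolvent of the data by order $\sqrt k/\log k$.

If the estimator moves a distance $\sqrt n$ in the direction of that resolvent, its loss contains this inner product multiplied by $\sqrt n$. For strong signals the inner product may fluctuate too much for P2. We therefore switch it off, using a cutoff whose first-order estimation error cancels.

In Sections 3.2–3.4 and the Appendix, all constants are absolute and $n$ is sufficiently large. Put
$$N=\lfloor\sqrt n/2\rfloor,\qquad k=N^{1/8},\qquad d=N(N+1)/2\le n/4,\qquad p=n-d-1\ge n/2 .$$
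Split $X=(X',X^\circ,X'')$ into blocks of dimensions $d$, $1$ and $p$. Split $Z$ and $\theta=(\Theta,\theta^\circ,\theta'')$ in the same way.

Identify $\mathbb R^d$ with the real symmetric $N\times N$ matrices, with inner product $\langle E,E'\rangle=\frac12\operatorname{tr}(EE')$. Then $Z'$ is a Gaussian orthogonal ensemble matrix, with off-diagonal variance $1$ and diagonal variance $2$.

**Two vector fields.** Let
$$\zeta=e^{-(1+i)/k},\qquad z=\zeta+\zeta^{-1},\qquad \Gamma=(z-X'/\sqrt N)^{-1},\qquad H=\frac{\|\Gamma\|_F^2}{Nk}.$$
We have $\operatorname{Im}z=2\sinh(1/k)\sin(1/k)\ge k^{-2}$, so $\|\Gamma\|_{\rm op}\le k^2$. Define
$$u_1(X')=\frac{\operatorname{Re}\Gamma}{\sqrt{Nk}\,(1+H)},\qquad u_2(X')=\frac{X'}{\sqrt{n+|X'|^2}} .$$

**Lemma 3.1.** *For $j=1,2$, at every point of $\mathbb R^d$,*
$$|u_j|\le1,\qquad\|Du_j\|_{\rm HS}^2\le k,\qquad\|Du_j\|_{\rm op}\le k^{7/2}/N .$$

*Proof.* For $u_2$ the derivative bounds follow from $\|Du_2\|_{\rm op}\le n^{-1/2}$, and $|u_2|\le1$ is clear.

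The field $u_1$ is the real part of $w/(1+\|w\|_F^2)$, where $w=\Gamma/\sqrt{Nk}$. In particular $|u_1|\le1$. The derivative of $w\mapsto w/(1+\|w\|_F^2)$ has operator norm at most $1/(1+H)$.

The derivative of $w$ in the direction $E$ is $\Gamma E\Gamma/(N\sqrt k)$. In an eigenbasis of $X'$, the map $E\mapsto\Gamma E\Gamma$ multiplies each entry by a product of two eigenvalues of $\Gamma$. Its operator norm is thus at most $k^4$, and its Hilbert–Schmidt norm is at most $\|\Gamma\|_F^2=NkH$. Therefore $\|Du_1\|_{\rm op}\le k^{7/2}/N$ and $\|Du_1\|_{\rm HS}\le\sqrt k\,H/(1+H)$. ∎

**A linearized cutoff.** Define $\xi=(\xi_1,\xi_2)$ and the statistic $S=(S_1,S_2)$ by
$$\xi_j=\langle u_j(X'),\Theta\rangle,\qquad S_j=\langle u_j(X'),X'\rangle-\operatorname{div}u_j(X').$$
By (7) and Lemma 3.1, we have $\mathbb E_\theta|S-\xi|^4\le Ck^2$ for all $\theta$.

Fix a smooth function $\Psi_0$ supported in $[-2,2]^2$, with $\Psi_0(y)=y_1$ on $[-1,1]^2$. Put $\Psi(y)=k\Psi_0(y/k)$. Then
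$$|\Psi|\le Ck,\qquad|\nabla\Psi|\le C,\qquad\|\nabla^2\Psi\|\le C/k .$$
Let
$$F=\Psi(S)+\nabla\Psi(S)\cdot(\xi-S).$$
Taylor's theorem gives $|F-\Psi(\xi)|\le C|S-\xi|^2/k$. Hence
$$\mathbb E_\theta\{F-\Psi(\xi)\}^2\le C\qquad\text{for all }\theta. \tag{10}$$

For fixed data, $F$ is affine in $\Theta$, so it can be built into a quadratic loss. To do this, define the statistics
$$u=\sum_{j=1}^2\partial_j\Psi(S)\,u_j,\qquad T=\langle u,X'\rangle+\Psi(S)-\nabla\Psi(S)\cdot S .$$
Then $F=T-\langle u,Z'\rangle$.

Both $u$ and $T$ vanish unless $S\in[-2k,2k]^2$. In that case, since $\operatorname{div}u_2\le\sqrt n$,
$$\frac{|X'|^2}{\sqrt{n+|X'|^2}}\le2k+\sqrt n,$$
and so $|X'|\le3\sqrt n$. Thus there is a constant $C_0\ge1$ with $|u|^2\le C_0$ and $|T|\le C_0\sqrt n$ everywhere.

**The estimator.** Put $\epsilon=1/(24C_0)$ and
$$\chi=\frac{p}{p+|X''|^2},\qquad a=\epsilon\chi,\qquad\beta=\big(4C_0an+2a\sqrt n\,T-a^2n|u|^2\big)^{1/2}.$$
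The expression under the square root lies in $[C_0an,\,6C_0an]$. So $\beta$ is well defined and smooth. Set
$$\hat\theta=\big(X'-a\sqrt n\,u,\ \ X^\circ+\beta,\ \ (1-\chi)X''\big).$$
Write $L''=|(1-\chi)X''-\theta''|^2$. Expanding the squares gives the identity
$$L=|Z'|^2+(Z^\circ)^2+2\beta Z^\circ+L''+4C_0an+2a\sqrt n\,F. \tag{11}$$

### 3.3. Validating P1 and P2

**Lemma 3.2.** *For all $\theta$, $\operatorname{Var}_\theta F\le C$ and $|\mathbb E_\theta F|\le\sqrt n$.*

*Proof.* The bound on the mean follows from (10) and $|\Psi|\le Ck$. For the variance, (10) shows that it is enough to treat $\Psi(\xi)$.

Suppose first that $|\Theta|^2\le20k\sqrt n$. By Lemma 3.1, the gradient of $\Psi(\xi)$ with respect to $X'$ has norm at most
$$C|\Theta|\,k^{7/2}/N\le Ck^4/\sqrt N=C .$$
The Poincaré inequality gives the claim.

Suppose next that $|\Theta|^2>20k\sqrt n$. By Chebyshev's inequality, outside an event of probability at most $4/|\Theta|^2+1/n$ we have
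$$\langle X',\Theta\rangle\ge|\Theta|^2/2\quad\text{and}\quad|Z'|^2\le n .$$
When these hold,
$$\xi_2\ge\frac{|\Theta|^2}{2(|\Theta|+2\sqrt n)}\ge\frac{10k}{3}.$$
The last step uses that the middle expression increases with $|\Theta|$ and that $20k\sqrt n\le n$. It follows that $\Psi(\xi)=0$ there. Therefore
$$\mathbb E_\theta\Psi(\xi)^2\le Ck^2\big(4/|\Theta|^2+1/n\big)\le C.\qquad∎$$

**Lemma 3.3.** *For all $\theta$, $q(\theta)<n$ and $\operatorname{Var}_\theta L\le Cn$.*

*Proof.* Stein's formula gives
$$\mathbb EL''=p+\mathbb E\big[\chi\{(p+4)(1-\chi)-2p\}\big]\le p-(p-4)\,\mathbb E\chi .$$
In (11), $\beta$ is independent of $Z^\circ$, and $a$ is independent of $F$. Lemma 3.2 therefore gives
$$q(\theta)\le n-\{p-4-\epsilon(4C_0+2)n\}\,\mathbb E\chi\le n-(n/4-4)\,\mathbb E\chi<n .$$

For the variance, we bound each term of (11). The first three have variance $O(n)$, because $\beta^2\le Cn$.

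The map $X''\mapsto\chi X''$ is $1$-Lipschitz and has norm at most $\sqrt p$. Hence $|\nabla L''|\le4(|Z''|+\sqrt p)$, and the Poincaré inequality gives $\operatorname{Var}L''\le Cn$.

The function $\chi$ is $p^{-1/2}$-Lipschitz. So $\operatorname{Var}a\le C/n$, which handles the fifth term. For the last term, independence and Lemma 3.2 give
$$\operatorname{Var}(aF)=\mathbb Ea^2\,\operatorname{Var}F+(\mathbb EF)^2\operatorname{Var}a\le C.\qquad∎$$

### 3.4. Lower bound: proof of Theorem 1.3(a)

Lemma 3.3 shows that $\hat\theta$ dominates $X$ and belongs to $\mathcal C_n(B_0)$ for an absolute $B_0$. It remains to bound its regret.

For $t\in[1,2]$, define the prior $\Pi_t$ by $\theta^\circ=0$, $\theta''=0$ and
$$\Theta=\lambda\sqrt N\,vv^{\mathsf T},\qquad\lambda=1-t/k,\qquad v\text{ uniform on }\{\pm N^{-1/2}\}^N. \tag{12}$$
All $O_P$ terms below refer to $\Pi_t$ and are uniform in $t$.

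Lemma A.1 gives
$$\xi_1=\frac{\lambda\operatorname{Re}(v^{\mathsf T}\Gamma v)}{2\sqrt k\,(1+H)}=\frac{\sqrt k}{3}\,\kappa(t)+O_P(k^{-1/2}),\qquad\kappa(t)=\frac{1+t}{1+(1+t)^2}.$$
Since $|\Theta|^2\le N/2$, we also have $|\xi_2|\le|\langle X',\Theta\rangle|/\sqrt n=O_P(1)$. So $\Psi(\xi)=\xi_1$ with probability tending to one. By (10),
$$F=\frac{\sqrt k}3\,\kappa(t)+O_P(1).$$

Let $Q_0$ be the mean of the sum of the first five terms of (11). It does not depend on $t$, and $0\le Q_0\le n$. That sum has variance $O(n)$, and $\chi=\frac12+O_P(n^{-1/2})$. Therefore
$$L=Q(t)+O_P(\sqrt n),\qquad Q(t)=Q_0+\frac\epsilon3\sqrt{nk}\,\kappa(t). \tag{13}$$

We apply Lemma 2.2 on the interval $[1,1+\tau]$ with $\tau=1/\log k$. On $[1,2]$, $|\kappa'|$ is bounded above and away from zero. So we may take $b=c\sqrt{nk}$, and we have
$$Q_+\le2n,\qquad Q_+-Q_-\asymp\sqrt{nk}/\log k .$$
This range is of larger order than $\sqrt n$. The truncation in the definition of $\sigma$, together with (13), then gives $\sigma=o(\sqrt{nk}/\log k)$.

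By Lemma A.2, the Fisher information is at most $C\log^2k$. Lemma 2.2 now yields
$$\mathcal R_n(\hat\theta)^{1/2}\ge\frac{\sqrt n}{2n(r+2)}\cdot\frac{c\sqrt{nk}}{\log k}.$$
Since $k\asymp n^{1/16}$, the theorem follows. ∎

### 3.5. Scale mixtures: proof of Proposition 1.4

Suppose that $\sup_\theta\mathbb E_\theta(L-U)^2\le ns$ for some $s\ge1$. Mix the densities $g[\hat\theta,c_j]$, where
$$c_j=1+\frac{(U+j\sqrt n)_+}{nr},\qquad j\in\mathbb Z,$$
with weights proportional to $e^{-j^2/s}$. The normalizing sum is at most $3\sqrt s$.

For given $X$ and $\theta$, let $j$ be an integer nearest to $(L-U)/\sqrt n$. Bound the mixture below by its $j$th weighted component. By (1) and Lemma 2.1, its loss is at most
$$\frac n2\log\ell+\frac1{16r^2}+\frac{j^2}{s}+\log(3\sqrt s).$$
Since $\mathbb E_\theta j^2\le2s+\frac12$, its risk is at most $\rho_0+\frac12\log s+4+1/(16r^2)$. The two claims follow from (5) and (9). ∎

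## Appendix

Both lemmas concern the priors (12), with $N=k^8$.

**Lemma A.1.** *Uniformly in $t\in[1,2]$,*
$$H=\tfrac12+O_P(1/k),\qquad v^{\mathsf T}\Gamma v=\frac{k}{1+t+i}+O_P(1).$$

*Proof.* Let $\Gamma_0=(z-Z'/\sqrt N)^{-1}$, $s_N=N^{-1}\operatorname{tr}\Gamma_0$ and $\bar s=\mathbb Es_N$. Take traces in $z\Gamma_0=I+Z'\Gamma_0/\sqrt N$ and apply Gaussian integration by parts. This gives
$$z\bar s=1+\mathbb Es_N^2+N^{-2}\,\mathbb E\operatorname{tr}\Gamma_0^2 .$$
Since $\|\Gamma_0\|_{\rm op}\le k^2$, the last term has modulus at most $k^4/N=k^{-4}$.

The derivative of $s_N$ in the direction $E$ is $N^{-3/2}\operatorname{tr}(\Gamma_0^2E)$. So the Poincaré inequality gives
$$\mathbb E|s_N-\bar s|^2\le Ck^8/N^2=Ck^{-8}.$$
Consequently
$$|(\bar s-\zeta)(\bar s-\zeta^{-1})|=|\bar s^2-z\bar s+1|\le Ck^{-4}.$$
Now $\operatorname{Im}\bar s<0$, while $\operatorname{Im}\zeta^{-1}\ge1/(2k)$. Hence $|\bar s-\zeta|\le Ck^{-3}$, and $s_N=\zeta+O_P(k^{-3})$.

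The matrix $\Gamma-\Gamma_0$ has rank one and operator norm at most $2k^2$. So $N^{-1}\operatorname{tr}\Gamma=\zeta+O_P(k^{-3})$ as well. Using $\|\Gamma\|_F^2=-\operatorname{Im}\operatorname{tr}\Gamma/\operatorname{Im}z$, we get
$$H=\frac{e^{-1/k}\sin(1/k)+O_P(k^{-3})}{2k\sinh(1/k)\sin(1/k)}=\frac12+O_P(1/k).$$

For the second claim, condition on the eigenvalues of $Z'$. By orthogonal invariance, $v^{\mathsf T}\Gamma_0v$ is distributed as a quadratic form in a uniform unit vector. Its conditional mean is $s_N$. Its conditional variance is at most $2\|\Gamma_0\|_F^2/N^2\le2k^{-4}$. Hence $v^{\mathsf T}\Gamma_0v=\zeta+O_P(k^{-2})$.

The Sherman–Morrison formula now gives
$$\frac1{v^{\mathsf T}\Gamma v}=\frac1{v^{\mathsf T}\Gamma_0v}-\lambda=\frac{1+t+i}{k}+O_P(k^{-2}).$$
Taking reciprocals completes the proof. ∎

**Lemma A.2.** *For $t\in[1,2]$, the Fisher information about $t$ in the marginal law of $X$ is at most $C\log^2k$.*

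*Proof.* Only $X'$ carries information about $t$. Let $m(x)$ and $\Sigma(x)$ be the posterior mean and covariance of $\Theta$ given $X'=x$. The prior has finite support, so these functions are smooth with bounded derivatives. Also $Dm=\Sigma$, and $\Sigma$ is a Hessian.

Under the prior, $|\Theta|^2$ is constant. Hence $\operatorname{tr}\Sigma=|\Theta|^2-|m|^2$, and $\nabla\operatorname{tr}\Sigma=-2\Sigma m$. It follows that
$$\operatorname{div}(\Sigma m)=\operatorname{tr}\Sigma^2-2\langle m,\Sigma m\rangle .$$

The score for $\log\lambda$ is
$$s(x)=\mathbb E\big(\langle Z',\Theta\rangle\mid X'=x\big)=\langle x,m(x)\rangle-|\Theta|^2 .$$
Two applications of Stein's identity give
$$\begin{aligned}
\mathbb Es^2&=\mathbb E\big[s\,\langle Z',\Theta\rangle\big]=\mathbb E\langle m,\nabla s\rangle=\mathbb E|m|^2+\mathbb E\langle\Sigma m,X'\rangle\\
&=\mathbb E\big\{|m|^2+\langle m,\Sigma m\rangle+\operatorname{div}(\Sigma m)\big\}\le\mathbb E\big\{|m|^2+\operatorname{tr}\Sigma^2\big\}.
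\end{aligned}$$

Let $\Theta^1,\Theta^2$ be conditionally independent posterior draws, and put $V=\langle\Theta^1,\Theta^2\rangle\ge0$. Then
$$\mathbb E(V\mid X')=|m|^2,\qquad\mathbb E(V^2\mid X')=\operatorname{tr}(\Sigma+m\otimes m)^2\ge\operatorname{tr}\Sigma^2 .$$
So the Fisher information about $t$ is at most
$$(k\lambda)^{-2}\,\mathbb E(V+V^2). \tag{14}$$

It remains to bound the tail of $V$. Write $\mathbb E_0$ for expectation when $X'\sim N(0,I_d)$, and let $\Lambda$ be the likelihood ratio of the marginal law of $X'$ to $N(0,I_d)$. Put $\pi_y=\mathbb P(V>y\mid X')$. Since $\pi_y^2\le\pi_y$,
$$\mathbb P(V>y)^2=\big(\mathbb E_0\Lambda\pi_y\big)^2\le\mathbb E_0\Lambda^2\pi_y=\mathbb E_\otimes\big[e^V\mathbb 1\{V>y\}\big].$$
Here $\mathbb E_\otimes$ refers to two independent draws from the prior.

Under $\mathbb E_\otimes$ we have $V=\lambda^2\eta^2/2$, where $\eta$ is a normalized sum of $N$ independent signs. The bound $\mathbb Ee^{x\eta}\le e^{x^2/2}$, integrated against a Gaussian law for $x$, gives
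$$\mathbb Ee^{\alpha\eta^2/2}\le(1-\alpha)^{-1/2}\qquad(0\le\alpha<1).$$
Since $(1+1/k)\lambda^2\le1-k^{-2}$, we obtain
$$\mathbb P(V>y)^2\le e^{-y/k}\,\mathbb E_\otimes e^{(1+1/k)V}\le k\,e^{-y/k}.$$
Thus $V$ is stochastically dominated by $k\log k$ plus an exponential variable of mean $2k$. Hence $\mathbb E(V+V^2)\le Ck^2\log^2k$, and (14) proves the lemma. ∎

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* **64**.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* **87**.

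Cai, T. T. and Guo, Z. (2018). Accuracy assessment for high-dimensional linear regression. *Ann. Statist.* **46**.

Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. Preprint.

Deledalle, C.-A., Peyré, G. and Fadili, J. (2013). Stein COnsistent Risk Estimator (SCORE) for hard thresholding. Preprint.

Fourdrinier, D., Marchand, É., Righi, A. and Strawderman, W. E. (2011). On improved predictive density estimation with parametric constraints. *Electron. J. Stat.* **5**.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.

Johnstone, I. M. (1988). On inadmissibility of some unbiased estimates of loss. In *Statistical Decision Theory and Related Topics IV*. Springer.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**.

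Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. Henri Poincaré Probab. Stat.* **54**.

Mukherjee, G. and Johnstone, I. M. (2012). On the within-family Kullback–Leibler risk in Gaussian predictive models. arXiv:1212.0325.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* **46**.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**.

Tian, X. (2020). Prediction error after model search. *Ann. Statist.* **48**.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica* **25**.

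Xu, X. and Zhou, D. (2011). Empirical Bayes predictive densities for high-dimensional normal models. *J. Multivariate Anal.* **102**.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* **93**.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. *Statist. Sinica* **7**.
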